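# Sharp Lower Bounds for the Schrödinger Bridge with Drift Over a Compact Connected Lie Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fully actuated kinematics on a compact connected Lie group, the Schrödinger bridge exists for all positive continuous endpoint densities, and the Sinkhorn recursion finds it at a linear rate. This work quantifies how both conclusions break down for left-invariant systems with drift. We assume that the input directions and their brackets with the drift generate the Lie algebra. For every pair of positive $C^2$ densities on the boundary of the feasible set, we prove that reaching the target within a small $L^1$ error $\delta$ takes control effort at least $c\,\delta^{-1/2}$. For the same pairs, the relative entropy errors of the first $N$ Sinkhorn iterates sum to at least $cN^{1/5}$. For a single-input system on $\mathsf{SO}(3)$, every positive $C^2$ pair with distinct pointing distributions lies on this boundary at exactly one deadline $t_c$. At deadlines $t_f$ just above $t_c$, the optimal effort is at least $c(t_f-t_c)^{-1/2}$. An explicit pair on $\mathsf{SO}(3)$ attains all three bounds up to constant factors.

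## I. Introduction

The Schrödinger bridge problem (SBP) asks for the least expensive way to steer a diffusion between two probability density functions (PDFs) by a deadline. Mahmood, Halder and Akhtar [1] solved it for the fully actuated kinematic equation on a compact connected Lie group $\mathsf G$. They proved that the Schrödinger system is solvable for every pair of positive continuous PDFs, and that the Sinkhorn recursion converges linearly in Hilbert's projective metric. Later work gives a path space formulation [2], and treats driftless underactuated systems [3] and systems lifted to include velocity [4]. The transition kernel is strictly positive in all of these.

Here we ask how far the conclusions of [1] extend to left-invariant kinematics with a drift. The flexible needle, one of the applications named in [1], is such a system: its orientation bends at a fixed rate and only the twist is controlled [5]. These systems have a speed limit that no amount of control effort overcomes [6], [7], so their kernels can vanish on an open set. As in matrix scaling [8], [9], solvability is then decided by a Hall-type condition. We study the *critical* pairs of PDFs, for which that condition holds but not strictly.

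For matrices, the critical case is well understood. The optimal cost stays finite, and the Sinkhorn marginal error in $\ell^1$ is $\Theta(1/N)$ [10], [11]. On general spaces, Léger [12] proved an $O(1/N)$ rate in relative entropy whenever the optimal cost is finite. In control theory, the blow-up of effort is classical for linear systems as the horizon shrinks to zero [13]. We are not aware of an earlier blow-up rate for density steering at a positive minimal time.

Under a bracket condition (Assumption 1), and for positive $C^2$ endpoint PDFs, we show the following:

1. for every critical pair, a control of effort $J$ misses the target by at least $c(1+J)^{-2}$ in $L^1$ (Theorem 1),
2. for every critical pair, the Sinkhorn errors in relative entropy sum to at least $cN^{1/5}$, so the $O(1/N)$ rate fails (Theorem 2),
3. for the needle model on $\mathsf{SO}(3)$, every pair with distinct pointing distributions becomes critical at one deadline, where the optimal effort blows up at least like an inverse square root (Corollary 1), and
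4. an explicit pair attains these bounds, so none of the exponents can be improved (Theorem 3).

The lower bound needs no regularity of the set on which Hall's condition is tight. We compare that set with its left translates, a device reminiscent of stability arguments for nonlocal minimal surfaces [14]. The matching controller comes from prescribing a density path and solving for the input, in the spirit of Moser [15].

Sec. II collects background and Sec. III poses the problem. Sec. IV states the lower bounds, Sec. V treats $\mathsf{SO}(3)$, and Sec. VI concludes. The proofs are in the Appendix.

## II. Preliminaries

**Calculus on the group.** Let $\mathsf G$ have dimension $n$, identity $e$, Lie algebra $\mathfrak g$, and Haar probability measure $\mu$. We realize $\mathsf G$ as a group of orthogonal matrices. The Frobenius norm $\|\cdot\|$ induces a bi-invariant distance $d$.

For $X\in\mathfrak g$, write $Xf(x)=\frac{\mathrm d}{\mathrm ds}f(xe^{sX})|_{s=0}$. The array of $j$th derivatives along an orthonormal basis of $\mathfrak g$ is $\nabla^jf$. Densities and $L^p$ norms refer to $\mu$, and $\rho(F)=\int_F\rho\,\mathrm d\mu$.

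On the cone $C_+(\mathsf G)$ of positive continuous functions, Hilbert's metric is $d_H(f,g)=\operatorname{osc}\log(f/g)$. Relative entropy is $H(\cdot|\cdot)$. Positive constants $c,C$ may depend on the system, the endpoint PDFs and the initial Sinkhorn guess. We write $f\asymp g$ for $cg\le f\le Cg$.

**Kinematics with drift.** Fix $A,B_1,\dots,B_m\in\mathfrak g$ and $\sigma>0$, and consider

$$
\mathrm dR=R\Big(A+\sum_i u_iB_i\Big)\mathrm dt+\sigma\sum_i RB_i\circ\mathrm dW^i. \tag{1}
$$

**Assumption 1.** The elements $B_i$ and $[A,B_i]$, $1\le i\le m$, generate $\mathfrak g$ as a Lie algebra.

This assumption is in force throughout. It holds in [1], where $A=0$ and the $B_i$ form a basis. On $\mathsf{SO}(3)$ with one input, it holds whenever $A$ and $B_1$ are linearly independent.

Let $\mathsf K$ be the closure of the subgroup generated by the $e^{sB_i}$. As in [7], a solution of (1) factors as

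$$
R=PQ,\qquad \dot P=P\operatorname{Ad}_QA,\qquad P(0)=R(0), \tag{2}
$$

where $Q(t)\in\mathsf K$ solves (1) with $A=0$ and $Q(0)=e$.

**Transition kernel.** For $u=0$, Hörmander's theorem [16] shows that $R(0)^{-1}R(t)$ has a smooth density $k_t$. Put $U_t=\{k_t>0\}$. By the support theorem [17], $\overline{U_t}$ is the closure of the set reachable from $e$ at time $t$ by the noiseless system.

Large inputs on short intervals approximate any element of $\mathsf K$. Together with $k_{s+t}=k_s*k_t$, this gives

$$
e^{sA}\in\overline{U_s}=\mathsf K\,\overline{U_s}\,\mathsf K,\qquad \overline{U_s}\,U_t=U_{s+t},\qquad \mathsf KU_t=U_t. \tag{3}
$$

Thus $U_t=\mathsf G$ if $\mathsf K=\mathsf G$. If $\mathsf K\ne\mathsf G$, then (2) shows that $\overline{U_t}\neq\mathsf G$ whenever $t\|A\|<\max_x d(x,\mathsf K)$.

## III. Problem Formulation

Fix a deadline $t_f>0$ and PDFs $\rho_0,\rho_1\in C_+(\mathsf G)$. A *control* is a progressively measurable process $u$ driving (1) from $R(0)\sim\rho_0$, with finite effort

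$$
J(u)=\mathbb E\int_0^{t_f}\tfrac12|u|^2\,\mathrm dt .
$$

Its terminal PDF is denoted by $\rho^u$.

**Problem 1.** Minimize $J(u)$ over controls with $\rho^u=\rho_1$.

Let $T_tf(x)=\int k_t(x^{-1}y)f(y)\,\mathrm d\mu(y)$. Write $k,U,T$ for $k_{t_f},U_{t_f},T_{t_f}$, and let $T^*$ be the adjoint of $T$. The Schrödinger system and the Sinkhorn recursion are

$$
\widehat\varphi\,T\varphi=\rho_0,\qquad \varphi\,T^*\widehat\varphi=\rho_1, \tag{4}
$$

$$
\varphi^{(j+1)}=\rho_1\big/T^*\big(\rho_0/T\varphi^{(j)}\big),\qquad \varphi^{(0)}\in C_+(\mathsf G). \tag{5}
$$

The map in (5) is homogeneous and order preserving, hence nonexpansive in $d_H$. For $\varphi\in C_+(\mathsf G)$, define the joint PDF

$$
\pi_\varphi(x,y)=\rho_0(x)\,k(x^{-1}y)\,\varphi(y)/T\varphi(x).
$$

Let $\pi^{\rm ref}$ be the one with $\varphi\equiv1$. We use two standard consequences of Girsanov's theorem [18]; see also [2], [3].

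- **(G1)** Under any control, $R(s)^{-1}R(t)\in U_{t-s}$ almost surely for $s<t$. The law $\gamma$ of $(R(0),R(t_f))$ satisfies $\sigma^2H(\gamma|\pi^{\rm ref})\le J(u)$.
- **(G2)** The feedback $u_i=\sigma^2B_i\log T_{t_f-t}\varphi$ has endpoint law $\pi_\varphi$ and effort $\sigma^2H(\pi_\varphi|\pi^{\rm ref})$.

**Definition 1.** For closed $F\subset\mathsf G$, let $\Psi(F)=\rho_1(FU)-\rho_0(F)$. The pair $(\rho_0,\rho_1)$ is

- *feasible* if $\Psi(F)\ge0$ for all closed $F$,
- *strictly feasible* if $\Psi(F)>0$ for all closed $F\ne\emptyset,\mathsf G$,
- *critical* if it is feasible but not strictly feasible.

## IV. Lower Bounds at the Boundary of Feasibility

### A. Preparatory results

The first statement locates the range in which the conclusions of [1] survive. It is a continuous version of the classical scaling criterion [8], [9], and we prove it for completeness.

**Proposition 1.** Let $\rho_0,\rho_1\in C_+(\mathsf G)$ be PDFs.

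(i) System (4) has a solution in $C_+(\mathsf G)^2$ if and only if the pair is strictly feasible. The solution is then unique up to reciprocal scaling, and (5) converges linearly in $d_H$.

(ii) The pair is feasible if and only if $\inf_u\|\rho^u-\rho_1\|_1=0$.

(iii) If $\overline U\ne\mathsf G$, then smooth critical pairs exist.

For small $r>0$, fix a smooth PDF $\chi_r$ supported in $\{d(\cdot,e)\le r\}$, with $|\nabla^j\chi_r|\le Cr^{-n-j}$ for $j\le2$. Average a Borel set $F$ over its left translates:

$$
h_r^F(x)=\int\chi_r(g)\,\mathbf 1_F(g^{-1}x)\,\mathrm d\mu(g).
$$

By left invariance, $h_r^{FU}(xg)\ge h_r^F(x)$ for $g\in U$. So the *loss* $h_r^{FU}(R(t_f))-h_r^F(R(0))$ is almost surely nonnegative. The next two lemmas say that a critical pair permits only a small mean loss, and that a small mean loss is expensive.

**Lemma 1.** If $(\rho_0,\rho_1)$ is a critical pair of $C^2$ PDFs, there is a closed set $F=F\mathsf K$ with $0<\mu(F)<1$ such that, for all small $r$,

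$$
\int h_r^{FU}\rho_1\,\mathrm d\mu-\int h_r^F\rho_0\,\mathrm d\mu\le Cr^2 .
$$

**Lemma 2.** Let $F=F\mathsf K$ be closed with $0<\mu(F)<1$, and let $t_0,C_0>0$. There are $c,r_0>0$ such that, for all $t_f\ge t_0$, all $r\le r_0$ and every control,

$$
\mathbb E\big[h_r^{FU}(R(t_f))-h_r^F(R(0))\big]\le C_0r^2\quad\Longrightarrow\quad J(u)\ge c/r .
$$

Informally, a mass of order $r$ near the edge of $F$ must turn within a time of order $r^2$.

### B. Control effort and the Sinkhorn recursion

**Theorem 1 (Effort).** Under Assumption 1, let $(\rho_0,\rho_1)$ be a critical pair of positive $C^2$ PDFs. There is $c>0$ such that every control satisfies

$$
\|\rho^u-\rho_1\|_1\ge c\,(1+J(u))^{-2}.
$$

In particular, $\rho_1$ cannot be reached exactly, and a small error $\delta$ requires effort at least of order $\delta^{-1/2}$.

Let $\rho^{(j)}$ be the second marginal of $\pi_j:=\pi_{\varphi^{(j)}}$, and put

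$$
H_j=H(\rho^{(j)}|\rho_1),\qquad \Gamma_N=\sum_{j=0}^NH_j .
$$

**Theorem 2 (Sinkhorn recursion).** Under the hypotheses of Theorem 1, for every initial guess and all $N\ge1$,

$$
\Gamma_N\ge cN^{1/5},\qquad \|\rho^{(N)}-\rho_1\|_1\ge c\,(1+\Gamma_N)^{-2}.
$$

Consequently $H_j$ is not $o(j^{-4/5})$, and $d_H(\varphi^{(j+1)},\varphi^{(j)})$ is not $o(j^{-2/5})$.

## V. Results on $\mathsf{SO}(3)$

Take one input, with $B=\hat e_3$ and $A=a\hat e_2$ for some $a>0$. This is the orientation part of the needle model. The pointing direction $Re_3\in\mathbb S^2$ moves at constant speed $a$ along the heading $Re_1$, and the input turns the heading. Let $\bar\rho_i$ be the law of $Re_3$ when $R\sim\rho_i$.

### A. The critical deadline

Let $W_\infty$ be the $\infty$-Wasserstein distance on the unit sphere.

**Corollary 1.** Let $\rho_0,\rho_1$ be positive $C^2$ PDFs with $\bar\rho_0\ne\bar\rho_1$, and set $t_c=W_\infty(\bar\rho_0,\bar\rho_1)/a$. The pair is infeasible for $t_f<t_c$, critical for $t_f=t_c$, and strictly feasible for $t_f>t_c$. For small $t_f-t_c>0$, the optimal effort in Problem 1 is at least $c(t_f-t_c)^{-1/2}$.

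### B. A pair attaining the bounds

Let $z\in[0,\pi]$ be colatitude. For $0\le s<1$, the map $z\mapsto z+s\sin z$ at fixed longitude is a smooth diffeomorphism of $\mathbb S^2$. Let $\rho^{[s]}$ be the PDF on $\mathsf{SO}(3)$ whose pointing direction has the image of the uniform law under this map, and whose heading is conditionally uniform. It is positive and jointly smooth in $(s,R)$.

**Lemma 3.** Let $t_f=1$, $a\in[\frac14,\frac13]$ and $\beta\in[\frac12,1)$. A smooth feedback steers $\rho_0\equiv1$ exactly to $\rho^{[a\beta]}$ with effort at most $C(1+\sigma^4)(1-\beta)^{-1/2}$, where $C$ is absolute.

**Theorem 3 (Sharpness).** Let $a=\frac14$, $\rho_0\equiv1$ and $\rho_1=\rho^{[1/4]}$, and fix any $\sigma>0$. Then $t_c=1$, and:

(i) for $t_f=1$ and small $\delta$, $\ \inf\{J(u):\|\rho^u-\rho_1\|_1\le\delta\}\asymp\delta^{-1/2}$;

(ii) for $t_f=1+\varepsilon$ and small $\varepsilon>0$, the optimal effort is $\asymp\varepsilon^{-1/2}$;

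(iii) for $t_f=1$, every initial guess and all $N\ge1$,

$$
H_N\asymp N^{-4/5},\qquad \|\rho^{(N)}-\rho_1\|_1\asymp N^{-2/5}.
$$

## VI. Concluding Remarks

The conclusions of [1] extend to kinematics with drift exactly for strictly feasible pairs. For $C^2$ pairs on the boundary of that set, effort diverges at least like $\delta^{-1/2}$ and the Sinkhorn entropy error cannot be $o(N^{-4/5})$. These exponents hold on every compact connected Lie group, and $\mathsf{SO}(3)$ attains them.

We prove matching upper bounds only for the pair in Theorem 3, and other critical pairs may be harder. We also leave open whether Assumption 1 can be weakened to Hörmander's condition with all iterated brackets of the drift.

## Appendix

### Proof of Proposition 1

The operator $T^*T$ is convolution with a continuous kernel that is positive near $e$. Since $\mathsf G$ is compact and connected, some power $(T^*T)^p$ has a kernel bounded below by a positive constant. Hence $T$ has norm less than one on mean-zero functions in $L^2$.

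*Necessity in (i).* Suppose that (4) is solved. Then $\widehat\varphi(x)k(x^{-1}y)\varphi(y)$ couples $\rho_0$ and $\rho_1$. Also $\mathbf 1_{FU}(y)-\mathbf 1_F(x)\in\{0,1\}$ wherever $k(x^{-1}y)>0$. Therefore

$$
\begin{aligned}
\Psi(F)&\ge c\iint\big(\mathbf 1_{FU}(y)-\mathbf 1_F(x)\big)^2k(x^{-1}y)\,\mathrm d\mu(x)\,\mathrm d\mu(y)\\
&\ge c\Big[(\mu(FU)-\mu(F))^2+\operatorname{Var}_\mu\mathbf 1_F+\operatorname{Var}_\mu\mathbf 1_{FU}\Big].
\end{aligned}\tag{6}
$$

For closed $F\ne\emptyset,\mathsf G$, we have $\mu(F)<1$ and $\mu(FU)>0$. So the right side is positive.

*Sufficiency in (i).* For the positive kernel $(1-\epsilon)k+\epsilon$, with operator $T^\epsilon$, the contraction argument of [1], [19] gives a solution $(\varphi_\epsilon,\widehat\varphi_\epsilon)$. Normalize it by $\int\varphi_\epsilon=1$. Then, successively, $T^\epsilon\varphi_\epsilon\le C$, $\widehat\varphi_\epsilon\ge c$ and $\varphi_\epsilon\le C$. Along a subsequence, $\varphi_\epsilon\to\varphi$ weak-$*$ and $T^\epsilon\varphi_\epsilon\to T\varphi$ uniformly.

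Let $F=\{T\varphi=0\}$. This set is closed and differs from $\mathsf G$, and $\varphi=0$ almost everywhere on $FU$. For $\eta>0$ and small $\epsilon$, the coupling at level $\epsilon$ gives the set $\{T\varphi>\eta\}\times FU$ mass at most $C\eta^{-1}\int_{FU}\varphi_\epsilon$, which tends to zero. Thus $\rho_1(FU)\le\rho_0(\{T\varphi\le\eta\})$.

Letting $\eta\to0$ gives $\Psi(F)\le0$, so $F=\emptyset$. Now $\widehat\varphi_\epsilon$, and then $\varphi_\epsilon$, converge uniformly to a solution of (4).

*Convergence in (i).* In the variable $\log\varphi$, the derivative of (5) is the Markov operator $g\mapsto\mathbb E[\mathbb E[g(Y)|X]\,|\,Y]$, where $(X,Y)\sim\pi_\varphi$. Every $d_H$-ball about a solution is invariant, and is convex in this variable. On such a ball, the kernel of the derivative dominates a fixed multiple of the kernel of $T^*T$. So the derivative of $p$ steps has a kernel bounded below, and contracts oscillation by a fixed factor. This gives uniqueness and linear convergence.

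*(ii).* By (G1), $\rho^u(FU)\ge\rho_0(F)$, so approximate reachability implies feasibility. Conversely, put $\rho_1^s=(1-s)T^*\rho_0+s\rho_1$. At $s=0$, (4) is solved by $\varphi\equiv1$, and $\Psi$ is affine in $s$. If $(\rho_0,\rho_1)$ is feasible, then $(\rho_0,\rho_1^s)$ is therefore strictly feasible for $s<1$. By (i) and (G2), each such $\rho_1^s$ is reached.

*(iii).* Choose smooth positive PDFs concentrated near $e$ and near a point outside $\overline U$, respectively. This pair is infeasible. The values of $s$ for which $(\rho_0,\rho_1^s)$ is feasible form an interval $[0,s_*]$ with $s_*<1$.

A mean-zero perturbation $\zeta$ of the target changes $\Psi(F)$ by at most $2\|\zeta\|_\infty\operatorname{Var}_\mu\mathbf 1_{FU}$. By (i) and (6), strict feasibility is thus an open condition in $s$. Hence the pair at $s_*$ is critical. ∎

### Proof of Lemma 1

Choose a closed $F\ne\emptyset,\mathsf G$ with $\Psi(F)=0$. Then $\rho_0(F)=\rho_1(FU)\in(0,1)$. Since $F\mathsf KU=FU$, feasibility forces $\rho_0(F\mathsf K)=\rho_0(F)$. So we may replace $F$ by $F\mathsf K$.

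The function

$$
g\mapsto\Psi(gF)=\int_{FU}\rho_1(gy)\,\mathrm d\mu(y)-\int_F\rho_0(gx)\,\mathrm d\mu(x)
$$

is $C^2$, nonnegative, and zero at $e$. It is therefore at most $Cd(g,e)^2$. Integrating against $\chi_r$ proves the claim. ∎

### Proof of Lemma 2

Write $h=h_r^F$ and $h^+=h_r^{FU}$. The function $h$ is invariant under right multiplication by $\mathsf K$.

*Step 1: derivatives of $h$.* From $h(x)=\int\chi_r(xz^{-1})\mathbf 1_F(z)\,\mathrm d\mu(z)$ we get $|\nabla h|\le C/r$. The $x$-derivatives of $\chi_r(xz^{-1})$ integrate to zero in $z$, so

$$
M(x):=\sup_{d(x',x)\le r}|\nabla^2h(x')|\le Cr^{-n-2}\int_{d(z,x)\le2r}|\mathbf 1_F(z)-\mathbf 1_F(x)|\,\mathrm d\mu(z).
$$

Consequently

$$
\int M\,\mathrm d\mu\le Cr^{-2}\omega(r),\qquad \omega(r):=\sup_{d(g,e)\le2r}\mu(gF\,\triangle\,F). \tag{7}
$$

Translation is continuous in $L^1$, so $\omega(r)\to0$ as $r\to0$.

*Step 2: the rate of loss.* Define

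$$
w(x)=Ah(x)-\min_{q\in\mathsf K}Ah(xq)\ge0,\qquad \Lambda(x)=\max_{q\in\mathsf K}w(xq),\qquad I=\int\Lambda\,\mathrm d\mu .
$$

Right invariance gives $Ah(xq)=(\operatorname{Ad}_qA)h(x)$. Hence $q\mapsto w(xq)$ lies in a fixed finite-dimensional space of smooth functions on $\mathsf K$, namely the span of the constants and the coordinates of $\operatorname{Ad}_qA$. On this space the supremum, $L^1$ and Lipschitz norms are equivalent. Thus

$$
\int w\,\mathrm d\mu\ge cI,\qquad |w(xq)-w(x)|\le C\Lambda(x)\|q-e\|,\qquad \Lambda\le C/r. \tag{8}
$$

We claim that $I\ge I_*>0$ for all small $r$. For $X=\operatorname{Ad}_qA-A$ we have $Xh(x)=w(xq)-w(x)$, so $\|Xh\|_1\le I$. Suppose that $I\to0$ along a sequence $r\to0$. Since $h\to\mathbf 1_F$ in $L^1$, right translation by each $e^{sX}$ then fixes $\mathbf 1_F$ in $L^1$.

The right translations that fix $\mathbf 1_F$ in $L^1$ form a closed subgroup. Its Lie algebra contains every $B_i$ and every $\operatorname{Ad}_qA-A$, and hence every $[B_i,A]$. By Assumption 1, the subgroup is $\mathsf G$. This contradicts $0<\mu(F)<1$ and proves the claim.

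*Step 3: a pathwise bound.* Put $\tau=Lr^2$, with $L$ chosen below. Take $r$ so small that $\tau<\min(1,t_0)$ and $2\|A\|\tau\le r$.

By (G1), $Y=R(\tau)^{-1}R(t_f)\in U_{t_f-\tau}$ almost surely. By (3), $e^{\tau A}q^{-1}Q(\tau)Y\in U$ for every $q\in\mathsf K$. Multiplying $P(\tau)qe^{-\tau A}$ on the right by this element gives $R(t_f)$. Hence

$$
h^+(R(t_f))\ge h\big(P(\tau)qe^{-\tau A}\big)=h\big(P(\tau)e^{-\tau\operatorname{Ad}_qA}\big).
$$

Choose $q$ to minimize $Ah(R(0)q)$. Join $R(0)$ to the last point by following $P$ and then $s\mapsto P(\tau)e^{-s\operatorname{Ad}_qA}$. This path has length $2\|A\|\tau$, so $\nabla h$ varies along it by at most $C\tau M(R(0))$. Using (2), we obtain

$$
h^+(R(t_f))-h(R(0))\ge\int_0^\tau w\big(R(0)Q(t)\big)\,\mathrm dt-C\tau^2M(R(0)). \tag{9}
$$

*Step 4: the cost of turning.* The matrix $Q$ is orthogonal, so the Itô form of its equation gives

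$$
\mathbb E\|Q(t)-e\|^2\le C\tau(1+J),\qquad t\le\tau,
$$

where $J=J(u)$. Since $\rho_0\asymp1$, (8) gives $\mathbb E\,w(R(0))\ge c_1I$ and $\mathbb E\,\Lambda(R(0))^2\le CI/r$.

Take expectations in (9), apply (7), (8) and Cauchy–Schwarz, and divide by $\tau$. The hypothesis yields

$$
\frac{C_0}{L}\ge c_1I-C\sqrt{ILr(1+J)}-CL\,\omega(r),
$$

with $c_1$ and $C$ independent of $L$ and $r$. Choose $L=4C_0/(c_1I_*)$, and then take $r$ so small that $CL\omega(r)\le c_1I_*/4$. It follows that $C\sqrt{ILr(1+J)}\ge c_1I/2$. Since $I\ge I_*$, we get $1+J\ge c/r$. Decreasing $r_0$ finishes the proof. ∎

### Proof of Theorem 1

Take $F$ from Lemma 1, and suppose that $\|\rho^u-\rho_1\|_1\le r^2$. Since $0\le h_r^{FU}\le1$, the mean loss is at most $(C+1)r^2$. Lemma 2 gives $J(u)\ge c/r$ if $r\le r_0$.

So the error is nonzero, and it is at least $\min\{r_0^2,\,c^2J(u)^{-2}\}$. ∎

### Proof of Theorem 2

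Put $f_j=\log\varphi^{(j)}$ and $g_j=f_{j+1}-f_j=\log(\rho_1/\rho^{(j)})$. Each $g_j$ vanishes somewhere, and $\operatorname{osc}g_j=d_H(\varphi^{(j+1)},\varphi^{(j)})$ is nonincreasing. Hence $\|g_j\|_\infty\le C$, and

$$
H_j\asymp\|g_j\|_2^2\asymp\|\rho^{(j)}-\rho_1\|_2^2. \tag{10}
$$

We next recall Léger's descent inequality [12]. Let $\gamma$ have marginals $\rho_0,\rho'$, with $H(\gamma|\pi^{\rm ref})<\infty$. The function $\log(\pi_{j+1}/\pi_j)$ is $g_j(y)$ plus a function of $x$. Since relative entropy decreases on taking marginals,

$$
\begin{aligned}
H(\gamma|\pi_j)-H(\gamma|\pi_{j+1})&=H(\pi_{j+1}|\pi_j)+\int g_j\,(\rho'-\rho^{(j+1)})\,\mathrm d\mu\\
&\ge H_{j+1}+H(\rho'|\rho^{(j)})-H(\rho'|\rho_1).
\end{aligned}
$$

Taking $\gamma=\pi_j$ shows that $H_j$ is nonincreasing. Summing for a fixed $\gamma$ then gives

$$
H_N\le H(\rho'|\rho_1)+H(\gamma|\pi_0)/N. \tag{11}
$$

Now we bound the effort of the iterates. The functional

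$$
D(f)=\int f\rho_1\,\mathrm d\mu-\int\rho_0\log Te^f\,\mathrm d\mu
$$

is concave, and its gradient at $f_j$ is $\rho_1-\rho^{(j)}$. By (10), $D(f_{j+1})-D(f_j)\le CH_j$.

By (G2), some control reaches $\rho^{(N)}$ with effort $J_N$ satisfying

$$
\begin{aligned}
J_N/\sigma^2&=D(f_N)+\int f_N(\rho^{(N)}-\rho_1)\,\mathrm d\mu\\
&\le C+C\Gamma_N+C\Big(1+\sum_{j<N}\sqrt{H_j}\Big)\sqrt{H_N}\le C(1+\Gamma_N).
\end{aligned}
$$

The last step uses $H_N\le H_j$. Theorem 1 now gives $\|\rho^{(N)}-\rho_1\|_1\ge c(1+\Gamma_N)^{-2}$.

Pinsker's inequality and $\Gamma_N\ge NH_N$ yield $\Gamma_N(1+\Gamma_N)^4\ge cN$, so $\Gamma_N\ge cN^{1/5}$. The two consequences follow by summation and (10). ∎

### Proof of Corollary 1

Let $|g|$ be the angle between $e_3$ and $ge_3$. The double cosets of $\mathsf K=\{e^{\theta B}\}$ are the level sets of $|g|$. The speed limit gives $\overline{U_t}\subset\{|g|\le at\}$. Equality holds because, for $0\le s\le t$,

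$$
e^{(2s-t)A}e^{\pi B}=e^{sA}e^{\pi B}e^{(t-s)A}\in\overline{U_t}.
$$

Letting $\tau\to0$ in $U_t=\overline{U_{t-\tau}}\,U_\tau$ then shows that $U_t\supset\{|g|<at\}$.

For a nonempty closed $E\subset\mathbb S^2$, let $f$ be the distance to $E$, and put $E^s=\{f\le s\}$. On $\{f>0\}$ we have $|\nabla f|=1$ almost everywhere, so positive level sets of $f$ are null. On the same set, Laplacian comparison gives $\Delta f\le1/f$ in distributions. Test this against the function of $f$ that rises linearly from $0$ to $1$ on $[s/2,s]$ and falls linearly to $0$ on $[s,s+\varepsilon]$. The result is

$$
\operatorname{area}(E^{s+\varepsilon}\setminus E^s)\le16\pi\varepsilon/s. \tag{12}
$$

If $F$ projects onto $E$, then $FU_t$ agrees with the preimage of $E^{at}$ up to a null set. So feasibility at time $t$ means that $\bar\rho_1(E^{at})\ge\bar\rho_0(E)$ for all closed $E$. By Strassen's theorem [20], this is equivalent to $t\ge t_c$.

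For $t>t_c$, either $E^{at_c}=\mathbb S^2$ or $E^{at}\setminus E^{at_c}$ has interior. In both cases $\Psi(F)>0$ for $F\neq\emptyset,\mathsf G$, which is strict feasibility.

For $t_j\uparrow t_c$, choose sets $E_j$ that violate the condition at time $t_j$. Each is nonempty and misses an open ball of radius $at_j$. A subsequential Hausdorff limit $E$ is therefore nonempty and proper, and

$$
\bar\rho_0(E)\ge\limsup\bar\rho_0(E_j)\ge\liminf\bar\rho_1(E_j^{at_j})\ge\bar\rho_1(E^{at_c}).
$$

So the pair is critical at $t_c$.

Finally, take $F$ from Lemma 1 at the deadline $t_c$, and let $t_f=t_c+r^2$. By (12), $\|h_r^{FU_{t_f}}-h_r^{FU_{t_c}}\|_1\le Cr^2$. Every control reaching $\rho_1$ at time $t_f$ thus has mean loss at most $Cr^2$, and Lemma 2 applies. ∎

### Proof of Lemma 3

All constants in this proof are absolute.

*Step 1: a flow on the sphere.* Put

$$
b=\beta\sin z,\qquad \eta=1-b^2,\qquad \lambda=\frac{\eta}{8\pi},\qquad y(t,z)=\frac{\lambda^2}{\lambda^2+t^2(1-t)^2}.
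$$

Let $Y(t,z)=\int_0^ty(s,z)\,\mathrm ds$ and $\nu(z)=1-Y(1,z)$. Since $t(1-t)\ge\frac12\min(t,1-t)$, we have $Y\le2\pi\lambda=\eta/4$.

Move the point of initial colatitude $z$ along its meridian by

$$
Z(t,z)=z+ab\,\frac{t-Y}{\nu},\qquad V:=\frac{Z_t}{a}=\frac b\nu(1-y).
$$

Then $Z(0,z)=z$ and $Z(1,z)=z+a\beta\sin z$, and $V=0$ at $t=0,1$. From $b\le1-\eta/2$ and $\nu\ge1-\eta/4$ we get $b/\nu\le1-\eta/4$. Hence

$$
1-V\ge\max(\eta/4,\,y). \tag{13}
$$

We have $|b'|\le\sqrt\eta$, $|\eta'|\le\min(1,2\sqrt\eta)$ and $|\eta''|\le2$. Direct differentiation gives

$$
|y_t|\le2y^{3/2}/\lambda,\qquad |y_z|\le2y|\eta'|/\eta,\qquad |y_{zz}|\le Cy/\eta .
$$

Thus $|Y_z|\le\min(\frac12,\sqrt\eta)$ and $|Y_{zz}|\le C$. As $(t-Y)/\nu\in[0,1]$ and $\nu\ge\frac34$, it follows that

$$
|Z_z-1|\le a\big(1+\tfrac43\big)\le\tfrac79,\qquad |Z_{zz}|\le C .
$$

Also $|V_t|\le|y_t|$ and $|V_z|\le C\sqrt\eta+4y/\sqrt\eta$. With (13), these give

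$$
\int_0^1\frac{V_t^2+V_z^2}{(1-V)^2}\,\mathrm dt\le\frac C\eta. \tag{14}
$$

The vector field $\sin z\,\partial_z$ and the positive function $\eta$ are smooth on $\mathbb S^2$. So $Z$ defines a smooth family of diffeomorphisms of $\mathbb S^2$, with a smooth velocity field $a\mathbf V$ satisfying $|\mathbf V|=V$.

The image of the uniform law has density $m=\sin z/(Z_z\sin Z)$. Since $Z$ fixes $0$ and $\pi$, the bounds on $Z_z$ and $Z_{zz}$ give $\sin Z\asymp\sin z$ and $|\partial_z\log m|\le C$.

*Step 2: a PDF on the group.* Use Euler angles $R=e^{\phi\hat e_3}e^{Z\hat e_2}e^{\theta\hat e_3}$. On functions independent of $\phi$,

$$
B=\partial_\theta,\qquad A=a(\cos\theta\,\partial_Z-\cot Z\sin\theta\,\partial_\theta).
$$

Let $p_\kappa(\theta)=e^{\kappa\cos\theta}/I_0(\kappa)$ be the von Mises density with respect to $\mathrm d\theta/2\pi$, and write $\langle\cdot\rangle$ for its expectation. Choose $\kappa=\kappa(t,z)\ge0$ so that $\langle\cos\theta\rangle=V$.

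Differentiation in $\kappa$, integration by parts, and Laplace's method as $\kappa\to\infty$ give

$$
\begin{gathered}
1-V\asymp(1+\kappa)^{-1},\qquad \frac{\mathrm dV}{\mathrm d\kappa}=\langle(\cos\theta-V)^2\rangle\asymp(1-V)^2,\\
\langle\kappa\sin^2\theta\rangle=V,\qquad \langle\kappa^2\sin^4\theta\rangle\le CV^2 .
\end{gathered}\tag{15}
$$

Set $\rho=m\,p_\kappa(\theta)$. The ratio $\kappa/V$ is a smooth function of $V^2$, and $\kappa\cos\theta=(\kappa/V)\,\mathbf V\cdot Re_1$. So $\rho$ is smooth and positive on $[0,1]\times\mathsf{SO}(3)$. It equals $1$ at $t=0$ and $\rho^{[a\beta]}$ at $t=1$.

Let $\Sigma=(\partial_t+A)\log\rho$. Writing $\kappa_t$ for the derivative at fixed $z$, and $\partial_Z=Z_z^{-1}\partial_z$, we compute

$$
\begin{aligned}
\Sigma={}&-a(\partial_ZV+V\cot Z)+(\cos\theta-V)(\kappa_t+a\,\partial_Z\log m)\\
&+a(\cos\theta-V)^2\partial_Z\kappa+a\kappa\cot Z\sin^2\theta .
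\end{aligned}
$$

By (15), $\langle\Sigma\rangle=0$. Using also $|\cos\theta-V|\le2$ and $V|\cot Z|\le C$, we get

$$
\langle\Sigma^2\rangle\le C\Big(1+\frac{V_t^2+V_z^2}{(1-V)^2}\Big). \tag{16}
$$

*Step 3: the feedback.* On each circle $R\mathsf K$, there is a unique $v$ with $B(v\rho)=-\Sigma\rho$ and $\int v\,\mathrm d\theta=0$. This description is coordinate-free, so $v$ is smooth on $[0,1]\times\mathsf{SO}(3)$.

Away from the poles, $\Sigma$ is even in $\theta$, and $v(\theta)=p_\kappa(\theta)^{-1}\int_\theta^\pi\Sigma p_\kappa$ is odd. As $p_\kappa$ is nonincreasing on $[0,\pi]$, Cauchy–Schwarz gives $v^2p_\kappa\le\pi\int_0^\pi\Sigma^2p_\kappa$ there. Hence $\langle v^2\rangle\le C\langle\Sigma^2\rangle$.

Define

$$
u=v+\tfrac{\sigma^2}{2}B\log\rho=v-\tfrac{\sigma^2}{2}\kappa\sin\theta .
$$

Then $\partial_t\rho+A\rho+B(u\rho)=\frac{\sigma^2}2B^2\rho$, which is the Fokker–Planck equation of (1). Since $u$ is smooth, $\rho$ is the PDF of the controlled process.

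Finally, $\langle\kappa^2\sin^2\theta\rangle=\kappa V\le C/\eta$ by (13) and (15). Together with (14) and (16), this gives

$$
J(u)\le C(1+\sigma^4)\int_0^\pi\frac{\sin z\,\mathrm dz}{1-\beta^2+\beta^2\cos^2z}\le C(1+\sigma^4)(1-\beta)^{-1/2}.\qquad∎
$$

### Proof of Theorem 3

The map $z\mapsto z+\frac14\sin z$ moves each point by at most $a=\frac14$, so the pair is feasible at $t_f=1$. It carries the hemisphere $\{z\le\pi/2\}$ onto its $a$-neighborhood, so $\Psi$ vanishes on the preimage of that hemisphere. The pair is therefore critical, and $t_c=1$.

*(i).* The lower bound is Theorem 1. The upper bound follows from Lemma 3, because $\|\rho^{[a\beta]}-\rho_1\|_\infty\le C(1-\beta)$.

*(ii).* The lower bound is Corollary 1. Rescaling time to $[0,1]$ replaces $a$ by $at_f$ and $\sigma$ by $\sigma\sqrt{t_f}$, and multiplies effort by $t_f$. For $t_f\le\frac43$, Lemma 3 with $\beta=1/t_f$ gives the upper bound.

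*(iii).* Let $\gamma$ be the endpoint law of the control in Lemma 3, with $\beta=1-\delta$. Then $H(\rho^{[a\beta]}|\rho_1)\le C\delta^2$, and (G1) gives $H(\gamma|\pi_0)\le C\delta^{-1/2}$. By (11),

$$
H_N\le C\delta^2+C\delta^{-1/2}/N .
$$

The choice $\delta=\frac12N^{-2/5}$ gives $H_N\le CN^{-4/5}$, and hence $\Gamma_N\le CN^{1/5}$. Theorem 2 then gives $\|\rho^{(N)}-\rho_1\|_1\ge cN^{-2/5}$. Pinsker's inequality $\|\rho^{(N)}-\rho_1\|_1^2\le2H_N$ supplies the two remaining bounds. ∎
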